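# Asymptotically exact inference from noisy, bounded log-likelihoods with misspecified Gaussian process emulated MCMC

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian process (GP) emulated Metropolis-Hastings evaluates a noisy log-likelihood only when the GP is unsure of an accept/reject decision. We show that its conditional-error rule gives an asymptotically exact sampler, for every fixed tolerance in $(0,1/2)$, after two changes: at most one evaluation is made per iteration, and the GP mean is clipped to an interval containing the range of the log-likelihood. The log-likelihood can be any bounded measurable function, and the noise needs only zero mean and bounded variance. We assume a bounded parameter space, prior and proposal densities bounded above and below on it, and a fixed Matérn or squared exponential kernel. With the latter, $n$ iterations use $n^{2/3+o(1)}$ evaluations. An oracle inequality relates cost to posterior accuracy and gives the minimax rate for Matérn kernels of matching smoothness. Without clipping, the sampler can miss almost all of the posterior mass forever on a parameter space consisting of two intervals.

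## 1 Introduction

Markov chain Monte Carlo (MCMC) normally computes the likelihood at every iteration. For simulator-based models this is expensive, and the result is only a noisy estimate. A common remedy is to model the log-likelihood with a GP and let the model answer most requests.

The GP-MH algorithm of Järvenpää and Corander (2021), which builds on Meeds and Welling (2014), does this inside a Metropolis-Hastings (MH) sampler. It collects evaluations until the GP probability of a wrong accept/reject decision is below a tolerance $\varepsilon$. Its authors present it as an approximate sampler and find it empirically robust to violations of the GP assumptions. They leave open how the tolerance, the total number of evaluations and the posterior accuracy are related.

The main difficulty is feedback. The GP decides where the chain goes and where evaluations are made. In applications it is misspecified, so its error probabilities have no guaranteed meaning, and a confidently wrong GP may never request the data that would correct it.

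In this paper we analyse a version of GP-MH that uses the conditional error, evaluates at most once per iteration and clips the GP mean. The parameter space is bounded, the prior and proposal densities are bounded above and below on it, the noise is centred with bounded variance, and the kernel is a fixed Matérn or squared exponential kernel. We obtain three results.

- **Exactness.** For every $\varepsilon\in(0,1/2)$ and every measurable log-likelihood with values in the clipping interval, ergodic averages converge almost surely to the exact posterior expectations. The fractions of iterations with an evaluation and with a wrong decision both tend to zero. No smoothness, decreasing tolerance or forced exploration is needed.
- **Cost and accuracy.** We determine the order of the number of evaluations and bound the error at finite $n$. For a Matérn kernel of smoothness $\nu$ and $\nu$-Hölder log-likelihoods, no sequential design has a better rate in total variation.
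- **The two changes matter.** Exactness can fail without clipping. The original evaluation loop can have infinite expected cost at a single iteration when $\varepsilon\le0.095$.

Section 2 gives background. The sampler is defined in Section 3 and the main results are stated in Section 4. Section 5 examines the two changes, and Section 6 concludes. Proofs are in the appendices.

## 2 Background

The parameter space $\Theta\subset\mathbb R^p$ is a finite union of compact convex sets with non-empty interiors. Integrals without a stated domain, and the norms $\|\cdot\|_r$, refer to the uniform probability measure on $\Theta$ or $\Theta^2$. We write $\pi$ for the prior density, $f:\Theta\to\mathbb R$ for the log-likelihood and $\pi_f\propto\pi e^f$ for the posterior.

### 2.1 Metropolis-Hastings algorithm

At state $\theta$, the exact sampler draws $\theta'\sim q(\cdot\mid\theta)$ and $u\sim\mathcal U([0,1])$. It accepts if
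$$
\log u\le f(\theta')-f(\theta)+b(\theta,\theta'),\qquad 
b(\theta,\theta')=\log\frac{\pi(\theta')q(\theta\mid\theta')}{\pi(\theta)q(\theta'\mid\theta)}. \tag{1}
$$
Proposals outside $\Theta$ are rejected immediately. We assume the following.

- **(A1)** The densities $\pi$ and $q$ are bounded above and away from zero on $\Theta$ and $\Theta^2$.
- **(A2)** The function $f$ is measurable and $\|f\|_3<\infty$.
- **(A3)** An evaluation at $\theta^*$ returns $f(\theta^*)+\eta$. Given everything generated before it, including $\theta^*$, the noise $\eta$ has mean zero and variance at most $v<\infty$.

A uniform prior on a box and a fixed Gaussian random walk proposal satisfy (A1).

### 2.2 GP emulation and the conditional error

The working model is $f\sim\mathcal{GP}(0,k)$ with Gaussian noise of variance $\lambda>0$. Neither part is assumed to be true. Let $m$ and $s^2$ be the posterior mean and variance functions under this model, and let $\sigma(\theta,\theta')$ be the posterior standard deviation of $f(\theta')-f(\theta)$.

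If $\mu$ is the GP estimate of the right-hand side of (1), the *conditional error* of Järvenpää and Corander (2021) is $\Phi(-|\mu-\log u|/\sigma)$. It exceeds $\varepsilon$ exactly when
$$
|\mu-\log u|<z_\varepsilon\,\sigma(\theta,\theta'),\qquad z_\varepsilon=-\Phi^{-1}(\varepsilon)>0. \tag{2}
$$
They offer both this criterion and its average over $u$, the unconditional error, and use the latter in their experiments. Our results concern (2).

### 2.3 Other related literature

Pseudo-marginal MH (Andrieu and Roberts, 2009) is exact but needs an unbiased estimate of the likelihood itself at every iteration. Delayed acceptance with an adaptive surrogate (Sherlock et al., 2017) still evaluates at every accepted move.

The closest exactness results with a decaying evaluation frequency are those for local approximation MCMC (Conrad et al., 2016; Davis et al., 2022). They use noise-free evaluations, regularity of the target and a prescribed refinement or error schedule. Bect et al. (2019) prove consistency of sequential GP designs when the function is drawn from the GP prior. Roberts et al. (2026) review surrogate-based inference. Li (2026) notes that the existing analysis of GP-MH controls individual decisions rather than the resulting sample.

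Rule (2) resembles selective sampling in online classification (Cesa-Bianchi et al., 2009). The usual pointwise bounds for adaptive designs multiply misspecification by the square root of a growing effective dimension (see Bogunovic and Krause, 2021), so they do not give consistency for rough functions. We avoid that factor by analysing the particular design that (2) creates. It is related to $\ell_3$ Lewis weights (Cohen and Peng, 2015) and their online versions (Woodruff and Yasuda, 2023).

## 3 GP emulated MH with at most one evaluation per iteration

### 3.1 Implementation

Fix $B\ge1$ and write $\bar g=\max\{-B,\min\{g,B\}\}$. A subscript $i$ on a GP quantity refers to the data available after iteration $i$.

> **Algorithm 1.** Start from $\theta^{(0)}\in\Theta$ with no data. For $i=1,2,\dots$:
>
> 1. Put $\theta=\theta^{(i-1)}$. Draw $\theta'\sim q(\cdot\mid\theta)$ and $u\sim\mathcal U([0,1])$. If $\theta'\notin\Theta$, set $\theta^{(i)}=\theta$ and skip the remaining steps.
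> 2. Compute $\mu=\bar m_{i-1}(\theta')-\bar m_{i-1}(\theta)+b(\theta,\theta')$.
> 3. If $|\mu-\log u|<z_\varepsilon\sigma_{i-1}(\theta,\theta')$, choose $\theta_i^*\in\{\theta,\theta'\}$ by a fair coin, evaluate there once, update the GP and recompute $\mu$ with the updated clipped mean.
> 4. Set $\theta^{(i)}=\theta'$ if $\log u\le\mu$, and $\theta^{(i)}=\theta$ otherwise.

The coin toss is the "naive" design of Järvenpää and Corander (2021). Clipping affects only $\mu$, and the GP is fitted to the unaltered evaluations.

The variable $u$ randomises the design. A downhill proposal triggers an evaluation with probability comparable to $\sigma$, whether or not $\sigma$ describes the true error. The tolerance changes only the constant of comparison.

### 3.2 Assumptions on the GP model

Let $k$ be a continuous kernel on $\mathbb R^p$ with reproducing kernel Hilbert space $\mathcal H$, and put $\phi(x)=k(x,\cdot)$. The next definition says that $T$ evaluations determine about $D(T)$ degrees of freedom, spread evenly over $\Theta$.

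**Definition 1.** Let $D:[1,\infty)\to[1,\infty)$ be continuous and non-decreasing, with $D(aT)\le Ca^\delta D(T)$ for all $a,T\ge1$ and some $\delta\in(0,1)$. The kernel is *regular with dimension $D$* if the following hold for all $T\ge1$.

- **(K0)** $\mathcal H$ is dense in $L^3(\Theta)$, and $\|\phi(x)-\phi(y)\|_{\mathcal H}\le C|x-y|^\alpha$ on $\Theta$ for some $\alpha>0$.
- **(K1)** If $A=\int\phi\otimes\phi\,d\rho$ for a measure $\rho$ on $\Theta$ of mass at most $T$, then $\operatorname{tr}\{A(I+A)^{-1}\}\le CD(T)$.
- **(K2)** There is a measurable family $g_x\in\mathcal H$ such that, for all $x,z\in\Theta$,
$$
g_x(x)=1,\qquad \|g_x\|_1\le\tfrac12,\qquad \|g_x\|_{\mathcal H}^2\le \frac{CT}{D(T)},\qquad \int g_y(z)^2\,dy\le\frac C{D(T)}.
$$

**Proposition 2.** *For any fixed amplitude and length-scales, the Matérn kernel of smoothness $\nu>0$ is regular with $D(T)=T^{p/(2\nu+p)}$. The squared exponential kernel is regular with*
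$$
D(T)=\{\log(T+16)/\log\log(T+16)\}^p.
$$
*Both statements remain true if finitely many polynomial basis functions with centred Gaussian coefficients are added to the GP.*

## 4 Exactness, evaluation cost and accuracy

Let $T_n$ be the number of evaluations in the first $n$ iterations. Let $W_n$ count the iterations whose decision differs from that of test (1) for $\bar f$, applied to the same $\theta,\theta',u$. Define $\tau_n$ as the largest solution of
$$
\tau_n^3=n^2D(\tau_n).
$$
Then $\tau_n=o(n)$. For the kernels of Proposition 2,
$$
\tau_n=n^{\frac{2\nu+p}{3\nu+p}}\quad\text{(Matérn)},\qquad 
\tau_n\asymp n^{2/3}\Big(\frac{\log n}{\log\log n}\Big)^{p/3}\quad\text{(squared exponential)}.
$$

**Theorem 3.** *Assume (A1) and (A3), let $k$ be regular, and fix $\varepsilon\in(0,1/2)$ and $\lambda>0$. For every measurable $f$ with $|f|\le B$ and every bounded measurable $h$, Algorithm 1 satisfies, almost surely,*
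$$
\frac1n\sum_{i=0}^{n-1}h(\theta^{(i)})\to\mathbb E_{\pi_f}h,\qquad \frac{W_n}n\to0,\qquad 
0<\liminf\frac{T_n}{\tau_n}\le\limsup\frac{T_n}{\tau_n}<\infty.
$$

In particular, a squared exponential GP, whose sample paths are analytic, gives the exact posterior for a bounded, nowhere continuous log-likelihood.

For the finite-sample result, put $\hat\pi_n=n^{-1}\sum_{i=0}^{n-1}\pi_{\bar m_i}$ and
$$
\Gamma(T)=\int_1^{eT}\frac{D(t)}t\,dt,\qquad 
R_n(f)=\inf_{g\in\mathcal H}\left\{\|f-g\|_3+\Big(\frac{\|g\|_{\mathcal H}^2+\Gamma(\tau_n)}{\tau_n}\Big)^{1/2}\right\}.
$$
Since $\Gamma(T)=O(T^\delta)$, condition (K0) implies $R_n(f)\to0$ for every $f\in L^3$.

**Theorem 4.** *Assume (A1)–(A3), let $k$ be regular, and fix $\varepsilon\in(0,1/2)$ and $\lambda>0$. For all $n\ge2$ and all measurable $h$ with $|h|\le1$, Algorithm 1 satisfies $\tau_n/K\le\mathbb ET_n\le K\tau_n$ and*
$$
\frac{\mathbb EW_n}{n}+\mathbb E\,\mathrm{TV}(\hat\pi_n,\pi_{\bar f})
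+\mathbb E\Big|\frac1n\sum_{i=0}^{n-1}h(\theta^{(i)})-\mathbb E_{\pi_{\bar f}}h\Big|\le K R_n(f).
$$
*Here $K=C_0e^{C_0B}$, where $C_0$ depends only on $\Theta,\pi,q,k,\lambda,\varepsilon,v$ and an upper bound for $|f(\theta^{(0)})|$.*

Theorem 4 permits log-likelihoods that are unbounded below. If $f\le B$, then $0\le e^{\bar f}-e^f\le e^{-B}$. Hence $\mathrm{TV}(\pi_{\bar f},\pi_f)$ is at most $e^{-B}$ divided by the marginal likelihood.

Let $C^\beta$ denote the restrictions to $\Theta$ of $\beta$-Hölder functions on $\mathbb R^p$.

**Corollary 5.** *For the Matérn kernel, uniformly over bounded subsets of $C^\beta$,*
$$
R_n(f)=O\big(\tau_n^{-\min(\beta,\nu)/(2\nu+p)}\big).
$$
*For the squared exponential kernel and $f\in\mathcal H$, we have $R_n(f)=O(\tau_n^{-1/2}(\log n)^{(p+1)/2})$.*

In the Matérn case no bound on $f$ has to be known. Taking $B=\sqrt{\log n}$ for a run of length $n$ changes the cost and error bounds by a factor $n^{o(1)}$.

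For fixed $B$ and $\beta=\nu$, the total variation rate is optimal among all designs, including global ones. This follows from a standard lower bound argument (Castro et al., 2005; Tsybakov, 2009).

**Proposition 6.** *Let the prior be uniform and the noise standard Gaussian. Suppose a sequential procedure uses at most $\tau\ge1$ evaluations in expectation for each $f$ in the unit ball of $C^\beta$. Then its estimate $\hat\pi$ has $\mathbb E\,\mathrm{TV}(\hat\pi,\pi_f)\ge c\,\tau^{-\beta/(2\beta+p)}$ for some such $f$, where $c=c(\beta,\Theta)>0$.*

## 5 The role of the two modifications

### 5.1 Clipping the GP mean

Without clipping, accurate evaluations in one region can make the GP increasingly pessimistic about another region, which is then never examined.

**Proposition 7.** *Fix $\varepsilon\in(0,1/2)$. Take $k(x,y)=e^{-(x-y)^2/2}$, $\lambda=1$, a uniform prior, the proposal $\mathcal N(\theta,1)$ and noise-free evaluations. There are $\ell\in(0,1]$ and a log-likelihood $f$, analytic on each component of $\Theta=[0,\frac12]\cup[2,2+\ell]$, with the following property. The second interval has posterior mass at least $0.99$, but with probability at least $0.99$ Algorithm 1 without clipping, started at $0$, never visits it.*

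Theorem 3 applies to this example for any finite $B\ge\max\{1,\sup|f|\}$.

### 5.2 Repeated evaluations

The original algorithm continues evaluating while (2) holds. This is a sequential test with a square-root boundary, and such tests have heavy-tailed stopping times (Breiman, 1967; Shepp, 1967). Let $z_*\approx1.307$ be the first positive zero of
$$
\psi(z)=1-ze^{-z^2/2}\int_0^ze^{t^2/2}\,dt.
$$

**Proposition 8.** *Suppose the working model is true, no clipping is used, and $\varepsilon\le\Phi(-z_*)\approx0.0956$. Consider a first proposal with $\sigma>0$ and $\mu\le0$, and let $u$ be uniform. For any sequential choice of locations in $\Theta$, the number $N$ of evaluations made until (2) fails satisfies $\mathbb P(N>j)\ge c/j$ for all $j\ge1$ and some $c>0$. In particular, $\mathbb EN=\infty$.*

## 6 Summary and discussion

Under our assumptions, the clipped single-evaluation sampler has no asymptotic bias for any bounded log-likelihood in the clipping range. The kernel determines the order of the cost. The approximability of $f$ controls the rate of convergence, and the tolerance enters only the constants.

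The analysis has limitations. Its constants grow exponentially in $B$, so the bounds describe rates rather than practical budgets. The hyperparameters and the proposal are fixed. The unconditional error and the optimised designs of Järvenpää and Corander (2021) are not covered. Finally, Proposition 7 uses a disconnected parameter space, and we do not know whether clipping can be omitted on a convex one.

## Appendix A. Proofs of Theorems 3 and 4

### A.1 Preliminaries

Replacing $(k,\lambda,z_\varepsilon)$ by $(k/\lambda,1,\sqrt\lambda z_\varepsilon)$ leaves the algorithm unchanged and preserves regularity. We therefore take $\lambda=1$. The symbol $\lesssim$ hides factors of the form $C_0e^{C_0B}$.

Let $\mathcal F_i$ be the history after iteration $i$, and let $\xi_i$ indicate an evaluation at that iteration. Put
$$
V_i=I+\sum_{j\le i}\xi_j\,\phi(\theta_j^*)\otimes\phi(\theta_j^*),\qquad w_i(x)=\int\sigma_i(x,y)\,dy.
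$$
The GP formulas give $s_i^2(x)=\langle\phi(x),V_i^{-1}\phi(x)\rangle$ and
$$
s_i^2(x)=\sup_{g\ne0}\frac{g(x)^2}{\langle g,V_ig\rangle},\qquad 
\sigma_i^2(x,y)=\sup_{g\ne0}\frac{(g(x)-g(y))^2}{\langle g,V_ig\rangle}. \tag{A.1}
$$
Thus $s_i,\sigma_i,w_i$ are uniformly bounded and non-increasing in $i$.

For $x\ge\tau_n$ we have $n^2D(x)\le Cx\tau_n^2$. Consequently,
$$
x^3\lesssim n^2D(x\vee1)\quad\Longrightarrow\quad x\lesssim\tau_n. \tag{A.2}
$$
In particular $\tau_{2n}\lesssim\tau_n$. Also $\tau_i\le(i/n)^{2/3}\tau_n$ for $i\le n$, so $\sum_{i\le n}\tau_i/i\lesssim\tau_n$.

The definition of $\Gamma$ gives $\Gamma\ge D$ and $\Gamma(aT)\lesssim a\Gamma(T)$ for $a\ge1$. Consider the identity
$$
\log\det(I+A)=\int_0^1\operatorname{tr}\{aA(I+aA)^{-1}\}\frac{da}a
$$
with $A=V_n-I$. Bound the trace by $a\operatorname{tr}A$ for $a<1/(T_n\vee1)$ and by (K1) otherwise. This yields
$$
\log\det V_n\lesssim\Gamma(T_n\vee1)\lesssim\Gamma(\tau_n)(1+T_n/\tau_n). \tag{A.3}
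$$

We also use Lévy's extension of the Borel–Cantelli lemma. For uniformly bounded, non-negative adapted $X_i$, it states that $\sum_{i\le n}X_i$ and $\sum_{i\le n}\mathbb E(X_i\mid\mathcal F_{i-1})$ almost surely either both converge or have ratio tending to one. In almost sure statements, $O(1)$ denotes a finite random bound independent of $n$.

### A.2 Evaluation locations

**Lemma A.1.** *For every design, $w_i(x)\gtrsim(1+i)^{-1/2}$ for all $x\in\Theta$, and*
$$
\int\frac1{w_n}\lesssim\frac n{\tau_n}\Big(1+\frac{T_n}{\tau_n}\Big)^{1/2}.
$$

*Proof.* Insert $g_x$ from (K2) into (A.1). Since $\int|1-g_x|\ge1/2$,
$$
w_i(x)^{-2}\le4\langle g_x,V_ig_x\rangle
=4\|g_x\|_{\mathcal H}^2+4\sum_{j\le i}\xi_jg_x(\theta_j^*)^2.
$$
Taking $T=1$ gives the first claim. Taking $T=\tau_n$ and integrating gives $\int w_n^{-2}\lesssim(\tau_n+T_n)/D(\tau_n)$. Now use Jensen's inequality and $D(\tau_n)=\tau_n^3/n^2$. ∎

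**Lemma A.2.** *(a) For every $\mathcal F_i$-measurable function $G\ge0$ on $\Theta$,*
$$
\mathbb E\{(1-\xi_{i+1})\xi_{i+2}G(\theta^*_{i+2})\mid\mathcal F_i\}\gtrsim\int w_iG.
$$
*(b) For every deterministic integrable $G\ge0$,*
$$
\mathbb E\sum_{i\le n}\xi_iG(\theta_i^*)\lesssim G(\theta^{(0)})+\int G+\sum_{i<n}\mathbb E\int w_iG.
$$
*If $G$ is also bounded, then almost surely $\sum_{i\le n}\xi_iG(\theta_i^*)\lesssim\sum_{i<n}\int w_iG+O(1)$.*

*Proof.* By clipping, $|\mu|+z_\varepsilon\sigma\le L$ throughout, where $L=2B+C$. A proposal in $\Theta$ with $u\le e^{-L}$ is therefore accepted without evaluation. With (A1), this gives, for some $\kappa\gtrsim1$,
$$
\mathbb P(\theta^{(i+1)}\in dx,\ \xi_{i+1}=0\mid\mathcal F_i)\ge\kappa\,dx, \tag{A.4}
$$
$$
\mathbb P(\theta^{(i+1)}\in dx\mid\mathcal F_i)\le(1-\kappa)\delta_{\theta^{(i)}}(dx)+C\,dx. \tag{A.5}
$$
Given the past and the proposal, the probability of an evaluation is
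$$
\min\{1,e^{\mu+z_\varepsilon\sigma}\}-\min\{1,e^{\mu-z_\varepsilon\sigma}\}.
$$
This is at most $2z_\varepsilon\sigma$, and at least $e^{-L}z_\varepsilon\sigma$ when $\mu\le0$.

The GP does not change when $\xi_{i+1}=0$. By (A.4), (A1) and the fair coin, the expectation in (a) is thus
$$
\gtrsim\iint\mathbf 1\{\mu(x,y)\le0\}\,\sigma_i(x,y)\{G(x)+G(y)\}\,dx\,dy\ \ge\ \int w_iG.
$$
The last step uses $\mu(y,x)=-\mu(x,y)$ and the symmetry of $\sigma_i$.

For (b), define
$$
Z_i=\int\sigma_i(\theta^{(i)},y)\{G(\theta^{(i)})+G(y)\}\,dy.
$$
Then $\mathbb E\{\xi_{i+1}G(\theta_{i+1}^*)\mid\mathcal F_i\}\lesssim Z_i$. By $\sigma_{i+1}\le\sigma_i$ and (A.5),
$$
\mathbb E(Z_{i+1}\mid\mathcal F_i)\le(1-\kappa)Z_i+2C\int w_iG.
$$
Take expectations, sum over $i$ and absorb the first term on the right. For bounded $G$, Lévy's theorem allows the same steps almost surely. ∎

### A.3 Size of the GP uncertainty

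The next lemma is a matrix Chernoff bound (Tropp, 2012), made dimension-free as in Hsu et al. (2012).

**Lemma A.3.** *Let $Y_1,\dots,Y_n$ be positive semidefinite operators on $\mathcal H$, adapted to $(\mathcal G_j)$, with $\operatorname{tr}Y_j\le a$. With probability at least $1-n^{-2}$,*
$$
\sum_j\mathbb E(Y_j\mid\mathcal G_{j-1})\preceq2\sum_jY_j+6a\log(2n)\,I.
$$

*Proof.* Take $a=1$ and first suppose that the dimension is finite. Put $M=\sum_j\{\frac12\mathbb E(Y_j\mid\mathcal G_{j-1})-Y_j\}$. Since $e^{-Y_j}\preceq I-Y_j/2$,
$$
\log\mathbb E(e^{-Y_j}\mid\mathcal G_{j-1})\preceq-\tfrac12\mathbb E(Y_j\mid\mathcal G_{j-1}).
$$
Lieb's inequality states that $\mathbb E\operatorname{tr}e^{H+X}\le\operatorname{tr}\exp(H+\log\mathbb Ee^X)$ for self-adjoint $H$ fixed and $X$ random. Applying it successively gives $\mathbb E\operatorname{tr}e^M\le\operatorname{tr}I$. Hence
$$
\mathbb E\operatorname{tr}(e^M-I-M)\le-\mathbb E\operatorname{tr}M\le n.
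$$
The function $e^x-1-x$ is non-negative and exceeds $n^3$ for $x\ge3\log(2n)$, so Markov's inequality proves the claim. In infinite dimension, compress to an increasing sequence of finite-dimensional subspaces with dense union. The exceptional events are increasing, so the bound is preserved. ∎

**Lemma A.4.** *There is $\delta'>0$ such that, with probability at least $1-Cn^{-2}$,*
$$
\sup_\Theta s_n^2\lesssim n^{-\delta'},\qquad \|\sigma_n\|_3\lesssim\tau_n/n.
$$

*Proof.* By monotonicity it suffices to bound $s_{2n}$ and $\sigma_{4n}$. Group the iterations in pairs and put
$$
Y_j=(1-\xi_{2j-1})\xi_{2j}\,\phi(\theta_{2j}^*)\otimes\phi(\theta_{2j}^*).
$$
Lemma A.2(a) with $G=g^2$ gives
$$
\langle g,\mathbb E(Y_j\mid\mathcal F_{2j-2})g\rangle\gtrsim\int w_{2j-2}\,g^2,\qquad g\in\mathcal H. \tag{A.6}
$$

Apply Lemma A.3 to $Y_1,\dots,Y_n$ and use the first bound of Lemma A.1. Outside an event of probability $n^{-2}$,
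$$
\sqrt n\int g^2\lesssim\log(2n)\,\langle g,V_{2n}g\rangle\qquad\text{for all }g\in\mathcal H.
$$
A ball of radius $r\le1$ centred at $x\in\Theta$ meets $\Theta$ in a set of measure at least $cr^p$. Averaging over this set and using (K0) gives
$$
g(x)^2\lesssim r^{-p}\int g^2+r^{2\alpha}\|g\|_{\mathcal H}^2.
$$
With $r=n^{-1/(4p)}$, (A.1) now gives $\sup s_{2n}^2\lesssim n^{-\delta'}$.

Next condition on $\mathcal F_{2n}$ and apply Lemma A.3 to $V_{2n}^{-1/2}Y_jV_{2n}^{-1/2}$ for $n<j\le2n$. Their traces are at most $a=\sup s_{2n}^2$, and $a\log(2n)\lesssim1$ on the event just considered. Define
$$
A=n\int w_{4n}(x)\,\phi(x)\otimes\phi(x)\,dx.
$$
Since $w_{2j-2}\ge w_{4n}$, (A.6) shows that $I+A\lesssim V_{4n}$ in the operator order, outside a further event of probability $n^{-2}$.

Using $\sigma^2(x,y)\le2s^2(x)+2s^2(y)$ and then (K1),
$$
n\|\sigma_{4n}\|_3^3\le4n\int w_{4n}s_{4n}^2
=4\operatorname{tr}(V_{4n}^{-1}A)
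\lesssim\operatorname{tr}\{(I+A)^{-1}A\}
\lesssim D\Big(1\vee n\!\int w_{4n}\Big).
$$
Finally $\int w_{4n}\le\|\sigma_{4n}\|_3$, so (A.2) applies to $x=n\|\sigma_{4n}\|_3$. ∎

As $\sigma_i$ is bounded, Lemma A.4 gives $\sum_{i<n}\mathbb E\|\sigma_i\|_3\lesssim\tau_n$. Hölder's inequality gives $\int w_ir^2\le\|\sigma_i\|_3\|r\|_3^2$. Lemma A.2(b) therefore implies, for every deterministic $r\in L^3$,
$$
\mathbb E\sum_{i\le n}\xi_ir(\theta_i^*)^2\lesssim r(\theta^{(0)})^2+\tau_n\|r\|_3^2. \tag{A.7}
$$
The failure probabilities in Lemma A.4 are summable. For bounded $r$ we thus also have
$$
\limsup_n\frac1{\tau_n}\sum_{i\le n}\xi_ir(\theta_i^*)^2\lesssim\|r\|_3^2\quad\text{almost surely}. \tag{A.8}
$$
These bounds show that the design cannot concentrate on a small set where $f$ is poorly approximated.

### A.4 Proof of Theorem 4

**Number of evaluations.** Taking $r=1$ in (A.7) gives $\mathbb ET_n\lesssim\tau_n$. Lemma A.1 then gives
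$$
\mathbb E\int w_n^{-1}\lesssim n/\tau_n. \tag{A.9}
$$
By Jensen's inequality, $\mathbb E\int w_n\gtrsim\tau_n/n$. Summing Lemma A.2(a) with $G=1$ over $0\le i\le n-2$ yields $\mathbb ET_n\gtrsim\tau_n$.

**Error at the evaluation locations.** Fix $g\in\mathcal H$. At an iteration with $\xi_i=1$, let $\eta_i$ be the noise and put
$$
d_i=(f-m_{i-1})(\theta_i^*),\qquad r_i=(f-g)(\theta_i^*),\qquad a_i=\{1+s_{i-1}^2(\theta_i^*)\}^{-1}.
$$
Write $\sum'$ for a sum over these iterations up to $n$.

Let $\mathbf y$ be the data and $\mathbf K$ the kernel matrix. The quantity $\mathbf y^\top(I+\mathbf K)^{-1}\mathbf y$ equals the sum of squared standardised prediction errors. It also equals the minimum of the ridge regression objective (see Zhdanov and Kalnishkan, 2013). Therefore
$$
\sum\nolimits'a_i(d_i+\eta_i)^2\le\sum\nolimits'(r_i+\eta_i)^2+\|g\|_{\mathcal H}^2,
$$
which rearranges to
$$
\sum\nolimits'a_id_i^2\le\sum\nolimits'r_i^2+\|g\|_{\mathcal H}^2+\sum\nolimits'(1-a_i)\eta_i^2+2\sum\nolimits'(r_i-a_id_i)\eta_i. \tag{A.10}
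$$

All terms are integrable, by (A.7) and the bound $|m_i|\le C\sum_j|y_j|$. The last sum has mean zero. Moreover $a_i\gtrsim1$ and $\sum'(1-a_i)\le\sum'\log(1/a_i)=\log\det V_n$. Using (A3), (A.3) and (A.7),
$$
\mathbb E\sum\nolimits'd_i^2\lesssim Q_n:=\tau_n\|f-g\|_3^2+\|g\|_{\mathcal H}^2+\Gamma(\tau_n). \tag{A.11}
$$
Here we used $(f-g)(\theta^{(0)})^2\lesssim1+\|g\|_{\mathcal H}^2$.

**Error over the whole space.** Put $e_i=|\bar m_i-\bar f|$. If $\xi_{i+1}=0$ and $\xi_{i+2}=1$, then $e_i(\theta_{i+2}^*)\le|d_{i+2}|$. Lemma A.2(a) and (A.11) at time $n+1$ give $\sum_{i<n}\mathbb E\int w_ie_i^2\lesssim Q_n$.

By Cauchy–Schwarz and $w_i\ge w_n$,
$$
\frac1n\sum_{i<n}\int e_i\le\Big(\frac1n\sum_{i<n}\int w_ie_i^2\Big)^{1/2}\Big(\int\frac1{w_n}\Big)^{1/2}. \tag{A.12}
$$
Take expectations, apply Cauchy–Schwarz again with (A.9), and minimise over $g$. We obtain
$$
\frac1n\sum_{i<n}\mathbb E\int e_i\lesssim R_n(f). \tag{A.13}
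$$
Both $\bar m_i$ and $\bar f$ take values in $[-B,B]$, so $\mathrm{TV}(\pi_{\bar m_i},\pi_{\bar f})\lesssim\int e_i$. This proves the total variation bound.

**Wrong decisions.** The map $x\mapsto\min\{1,e^x\}$ is 1-Lipschitz. Given $\mathcal F_i$, the probability of a wrong decision without an evaluation at iteration $i+1$ is thus at most $e_i(\theta^{(i)})+C\int e_i$.

Since $e_{i+1}\le e_i+2B\xi_{i+1}$, (A.5) gives
$$
\mathbb E\{e_{i+1}(\theta^{(i+1)})\mid\mathcal F_i\}\le(1-\kappa)e_i(\theta^{(i)})+C\int e_i+2B\,\mathbb E(\xi_{i+1}\mid\mathcal F_i). \tag{A.14}
$$
Summing, and counting every iteration with an evaluation as possibly wrong,
$$
\mathbb EW_n\lesssim1+\mathbb ET_n+\sum_{i<n}\mathbb E\int e_i\lesssim nR_n(f).
$$
The last step uses (A.13) and $\tau_n/n=\{D(\tau_n)/\tau_n\}^{1/2}\le R_n(f)$.

**Ergodic averages.** The exact MH kernel $P$ for $\pi_{\bar f}$ satisfies $P(x,dy)\gtrsim dy$. Hence $H=\sum_{j\ge0}(P^jh-\mathbb E_{\pi_{\bar f}}h)$ satisfies $\sup|H|\lesssim1$ and $H-PH=h-\mathbb E_{\pi_{\bar f}}h$.

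Let $\tilde\theta^{(i)}$ be the outcome of the exact test from $\theta^{(i-1)}$, with the same proposal and uniform variable. Then
$$
\begin{aligned}
\sum_{i<n}\{h(\theta^{(i)})-\mathbb E_{\pi_{\bar f}}h\}
={}&H(\theta^{(0)})-H(\theta^{(n)})+\sum_{i=1}^n\{H(\theta^{(i)})-H(\tilde\theta^{(i)})\}\\
&+\sum_{i=1}^n\{H(\tilde\theta^{(i)})-PH(\theta^{(i-1)})\}.
\end{aligned} \tag{A.15}
$$
The first sum on the right is $\lesssim W_n$ in absolute value. The second is a martingale with bounded increments, so its expected absolute value is $\lesssim\sqrt n$. Since $n^{-1/2}\lesssim R_n(f)$, the proof is complete. ∎

### A.5 Proof of Theorem 3

All statements below hold almost surely. By (A.8) with $r=1$, $\limsup T_n/\tau_n\lesssim1$. Lemma A.1 then gives $\int w_n^{-1}\lesssim n/\tau_n$ for all large $n$, and hence $\int w_n\gtrsim\tau_n/n$.

Apply Lévy's theorem to Lemma A.2(a), treating even and odd $i$ separately. The choice $G=1$ gives $\liminf T_n/\tau_n>0$. The choice $G=e_i^2\le4B^2$ gives
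$$
\sum_{i<n}\int w_ie_i^2\lesssim\sum_{i\le n+1}\xi_id_i^2+O(1). \tag{A.16}
$$

Fix $g\in\mathcal H$ and consider (A.10). The sum $\sum'(1-a_i)\eta_i^2$ is non-decreasing in $n$ and has expectation $\lesssim\Gamma(\tau_n)\lesssim\tau_n^\delta$. Markov's inequality and Borel–Cantelli along $n=2^j$ show that it is $o(\tau_n)$.

The last sum in (A.10) is a martingale with predictable variation $\lesssim\sum'(r_i^2+d_i^2)$. By the martingale strong law it is $o\{\sum'(r_i^2+d_i^2)\}+O(1)$. Since $f-g$ is bounded, (A.8) now gives
$$
\limsup_n\tau_n^{-1}\sum\nolimits'd_i^2\lesssim\|f-g\|_3^2.
$$
Together with (A.12) and (A.16), this yields $\limsup n^{-1}\sum_{i<n}\int e_i\lesssim\|f-g\|_3$. By (K0) the right-hand side tends to zero along a countable sequence of functions $g$. Thus $n^{-1}\sum_{i<n}\int e_i\to0$.

Lévy's theorem, applied to (A.14) and to the indicators of wrong decisions, gives
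$$
W_n\lesssim T_n+\sum_{i<n}\int e_i+O(1)=o(n).
$$
The martingale in (A.15) is also $o(n)$. Since $\bar f=f$, the theorem follows. ∎

## Appendix B. Proofs concerning kernels and rates

**Proof of Proposition 2.** Condition (K0) is standard for both kernels. For (K1), let $\Pi$ be an orthogonal projection of rank $J$. For unit vectors $e$ we have $\langle e,A(I+A)^{-1}e\rangle\le\min\{1,\langle e,Ae\rangle\}$. Computing the trace in a basis adapted to $\Pi$ gives
$$
\operatorname{tr}\{A(I+A)^{-1}\}\le J+T\sup_{x\in\Theta}\|(I-\Pi)\phi(x)\|_{\mathcal H}^2. \tag{B.1}
$$
It suffices to verify (K1) and (K2) for large $T$.

*Matérn kernel.* Here $\mathcal H$ is the Sobolev space of order $\nu+p/2$, with an equivalent norm. The noise-free GP variance given a regular grid of $J$ points in a cube containing $\Theta$ is uniformly $O(J^{-2\nu/p})$ (Wu and Schaback, 1993). Taking $J\asymp D(T)$ in (B.1) proves (K1).

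For (K2), let $\chi$ be smooth and compactly supported with $\chi(0)=1$. Put $g_x=\chi((\cdot-x)/r)$ with $r=T^{-1/(2\nu+p)}$. Then $\|g_x\|_{\mathcal H}^2\le Cr^{-2\nu}=CT/D(T)$, and both integrals in (K2) are $O(r^p)=O(1/D(T))$.

*Squared exponential kernel.* Rescale so that $k(x,y)=e^{-|x-y|^2/2}$. The functions $x^{\mathbf j}e^{-|x|^2/2}/\sqrt{\mathbf j!}$, $\mathbf j\in\mathbb N_0^p$, form an orthonormal basis of $\mathcal H$. Choose $R\ge1$ such that $\Theta$ and $\Theta-\Theta$ lie in the centred ball of radius $R$.

Projection onto total degrees below $r$ has rank at most $r^p$ and squared residual at most $R^{2r}/r!$. Taking $r=\lceil C\log T/\log\log T\rceil$ in (B.1) proves (K1).

For (K2), let $r$ be odd and let $P_r$ be the Chebyshev polynomial of degree $r$. Put $Q(t)=\pm RP_r(t/R)/(rt)$, with the sign chosen so that $Q(0)=1$. This polynomial has coefficients bounded by $C^r$, and $|Q(t)|\le\min\{1,R/(r|t|)\}$ on $[-R,R]$. Hence $\chi(z)=e^{-|z|^2/2}\prod_jQ(z_j)$ satisfies
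$$
\|\chi\|_{\mathcal H}^2\le(C^rr!)^p,\qquad \int_{[-R,R]^p}\chi^2\le Cr^{-p}.
$$
Take $r\sim c\log T/\log\log T$, with $c$ so small that the first bound is at most $\sqrt T$. The translates $g_x=\chi(\cdot-x)$ then satisfy (K2).

Finally, adding polynomial basis functions preserves (K0) and does not increase the norm of any function in $\mathcal H$. It adds only a constant to $J$ in (B.1). ∎

**Proof of Corollary 5.** In the Matérn case we may assume $\beta\le\nu$. Extend $f$ to a compactly supported Hölder function. Its Littlewood–Paley block at frequency $2^j$ has supremum norm and $L^2(\mathbb R^p)$ norm $O(2^{-j\beta})$. Truncation at frequency $1/r$ gives $g$ with
$$
\|f-g\|_3\le Cr^\beta,\qquad \|g\|_{\mathcal H}\le Cr^{\beta-\nu-p/2}.
$$
Take $r=\tau_n^{-1/(2\nu+p)}$ and use $\Gamma(\tau_n)/\tau_n\le Cr^{2\nu}$. For the squared exponential kernel, take $g=f$ and use $\Gamma(T)\le C\log^{p+1}(eT)$. ∎

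**Proof of Proposition 6.** Place $J\asymp r^{-p}$ disjoint cubes of side $r$ in $\Theta$, with centres $x_j$. Let $\chi\ne0$ be smooth, odd and supported inside the centred unit cube. For $\omega\in\{-1,1\}^J$ put
$$
f_\omega=c_1r^\beta\sum_j\omega_j\chi((\cdot-x_j)/r).
$$
These functions lie in the unit ball of $C^\beta$ for small $c_1$. Since $\chi$ is odd, the normalising constant of $\pi_{f_\omega}$ does not depend on $\omega$. Flipping $\omega_j$ changes the posterior only on cube $j$, by an amount of order $r^\beta/J$ in $L^1$.

The Kullback–Leibler divergence between the two laws of the data is at most $Cr^{2\beta}\mathbb E_\omega N_j$, where $N_j$ counts the evaluations in cube $j$. Its average over $j$ and $\omega$ is at most $Cr^{2\beta+p}\tau$. This is below $1/2$ for $r=c_2\tau^{-1/(2\beta+p)}$ with $c_2$ small.

By Pinsker's and Jensen's inequalities, the average total variation distance between these pairs of laws is at most $1/2$. Summing the two-point bounds over the cubes, as in Assouad's lemma, gives average risk at least $cr^\beta$. ∎

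## Appendix C. Proofs for Section 5

**Proof of Proposition 7.** On $\Theta_0=[0,\frac12]$ define
$$
f(x)=-\int_2^\infty k(x,z)e^{z^2/2-3z/2}\,dz=-\frac{e^{-x^2/2+2x-3}}{3/2-x}.
$$
Consider any finite design in $\Theta_0$, with posterior covariance function $c(x,z)$. By linearity of GP regression,
$$
m(x)=-\int_2^\infty\{k(x,z)-c(x,z)\}e^{z^2/2-3z/2}\,dz. \tag{C.1}
$$

*Sign and size of the covariance.* Write $c(x,z)$ as a bordered determinant divided by $\det(I+\mathbf K)$, and expand both over subsets $S$ of the design. This gives
$$
c(x,z)=\frac{\sum_S\det k((S,x),(S,z))}{\sum_S\det k(S,S)}.
$$
Subsets with repeated points contribute zero to both sums.

We use the Harish-Chandra–Itzykson–Zuber formula, which Yarotsky (2013) applied to Gaussian interpolation:
$$
\det(e^{a_ib_l})_{i,l\le n}=\frac{\prod_{i<l}(a_l-a_i)(b_l-b_i)}{\prod_{i<n}i!}\;\mathbb E\exp\Big(\sum_{i,l}a_ib_l|U_{il}|^2\Big),
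$$
where $U$ is a Haar unitary matrix. It shows that $c(x,z)$ is a convex combination of terms
$$
e^{-(x^2+z^2)/2}\,\frac{\prod_{y\in S}(x-y)(z-y)}{|S|!}\,E_S(x,z). \tag{C.2}
$$
Here $E_S>0$ is the ratio of the two expectations. Its denominator is at least one, because all design points are non-negative.

For $x\in\Theta_0$ and $z\ge2$ we have $E_S\le e^{|S|/4+z/2}$. Consequently,
$$
|c(x,z)|\le e^{-z^2/2+z/2}\sup_j\frac{(e^{1/4}z/2)^j}{j!}\le e^{-z^2/2+1.2z}.
$$
By (C.1), $|m|\le C_1$ on $\Theta_0$, for an absolute constant $C_1\ge1$ and every design in $\Theta_0$.

Formula (C.2) also gives $c(x,z)\ge0$ whenever $x$ and $z$ are at least as large as every design point. Add the design points in increasing order. Adding $y$ lowers $c(x,z)$ by $c(x,y)c(y,z)/(1+s^2(y))$, which is non-negative for $x,z\ge2$. Thus $c(x,z)\le k(x,z)$ there. Also $c(x,z)\le s(x)s(z)\le s(x)$. For $x\in[2,3]$ we obtain
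$$
-m(x)\ge\int_2^\infty\{k(x,z)-s(x)\}_+\,e^{z^2/2-3z/2}\,dz\ge0.
$$

If $s(x)$ is small, put $Z=2+\sqrt{2\log(1/(2s(x)))}\ge4$. On $[Z-1,Z]$ we have $k(x,z)\ge2s(x)$. Restricting the integral to this interval gives
$$
m(x)\le-c_1e^{Z/2} \tag{C.3}
$$
for an absolute constant $c_1>0$.

*The restricted chain.* Run the unclipped algorithm on $\Theta_0$ alone. It coincides with Algorithm 1 for $B=C_1$. By Lemma A.4, $\sup_{\Theta_0}s_i^2\le Ci^{-\delta'}$ with probability at least $1-Ci^{-2}$.

Any $g$ with $\langle g,V_ig\rangle\le1$ extends to an entire function, bounded by an absolute constant on the disc of radius 4. On $\Theta_0$ it is bounded by $\sup_{\Theta_0}s_i$. The two-constants theorem, applied in the disc slit along $\Theta_0$, and (A.1) give
$$
\sup_{[2,3]}s_i\le C\big(\sup_{\Theta_0}s_i\big)^\omega
$$
for some $\omega>0$.

On the event above and for large $i$, (C.3) therefore gives $\sup_{[2,3]}m_i\le-c_2e^{c_2\sqrt{\log i}}$. Since $m_i\le0$ on $[2,3]$ always,
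$$
\sum_{i\ge0}\mathbb E\sup_{[2,3]}e^{m_i}<\infty. \tag{C.4}
$$

*The full chain.* Couple the algorithm on $\Theta_0\cup[2,2+\ell]$ to the restricted chain using the same random numbers. They agree until some proposal in $[2,2+\ell]$ has $\log u\le\mu+z_\varepsilon\sigma$. As $|m_i|\le C_1$ on $\Theta_0$ and $\sigma\le2$, this event has conditional probability at most $C\ell\sup_{[2,3]}e^{m_i}$ at iteration $i+1$.

By (C.4), the probability that the chains ever separate is at most $C'\ell$, with $C'$ independent of $\ell$. Choose $\ell$ so that this is below $0.01$. Then define $f$ on $[2,2+\ell]$ to be a constant large enough to give that interval posterior mass at least $0.99$. ∎

**Proof of Proposition 8.** Here $j$ counts evaluations within the iteration. Under the working model, $X_j=\mu_j-\log u$ has conditionally centred Gaussian increments with predictable variances $\sigma_{j-1}^2-\sigma_j^2$.

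Interpolating by Brownian bridges and changing time embeds this sequence in a Brownian motion $X(t)$, observed at times $\sigma_0^2-\sigma_j^2$. Inserting one fixed test function in (A.1) gives $\sigma_j^2\ge c_1/(1+j)$ for every design.

Since $\mu_0\le0$, the event $|X_0|\le z_*\sigma_0/2$ has positive probability. Condition on any $u$ in this event. Direct differentiation gives $\psi''+z\psi'+2\psi=0$. By Itô's formula, with $a(t)=\sigma_0^2-t$, the process
$$
\frac1{a(t)}\,\psi\Big(\frac{X(t)}{\sqrt{a(t)}}\Big)
$$
is a local martingale.

Stop it when $|X(t)|=z_*\sqrt{a(t)}$ or when $a(t)=a_j:=c_1/(2+2j)$, whichever occurs first. The stopped process is bounded and vanishes on the first boundary. Since $0\le\psi\le1$ on $[-z_*,z_*]$, optional stopping shows that the second event comes first with probability at least
$$
a_j\,\psi(X_0/\sigma_0)/\sigma_0^2\ge c_2/j.
$$
On that event, $|X_l|<z_*\sigma_l\le z_\varepsilon\sigma_l$ for all $l\le j$, so $N>j$. ∎
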